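# Minimum Distance of Polar Codes Generated by Paths with Few Nonzero Positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path in the successive cancellation tree of a polar code selects a sum of rows of the polar transform. Polyanskaya, Davletshin, and Polyanskii found the exact distance between the zero path and any path with two nonzero positions. We study how much minimum distance such sparse paths can give to a code. Consider binary linear codes of length $N=2^n$ and fixed rate $0<R<1$ with a basis in which every word is a sum of at most $k$ rows, where $k$ is fixed. For $k\le3$, the best minimum distance is $N^{1/2+o(1)}$, as it is without any pre-transformation. For $k=4$, it is $N^{\delta+o(1)}$, where $\delta=0.78007\ldots$ solves $3H(\delta)=\delta+3/2$ and $H$ is the binary entropy function. As $k$ grows, our upper and lower bounds on the exponent both equal $1-(\ln2+o(1))(\ln\ln\ln k)/k$. The codes attaining the bounds for $k\ge4$ are chosen at random.

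**Index Terms.** Polar codes, minimum distance, weight distribution, dynamic frozen bits, row merging.

## I. Introduction

Polar codes [1] reach the capacity of binary-input memoryless symmetric channels under successive cancellation (SC) decoding, but their minimum distance is at most $N^{1/2+o(1)}$ at any fixed positive rate [2]. The usual remedy is a pre-transformation, which makes some frozen bits depend on earlier information bits. Without a restriction on these dependencies, every linear code of length $2^n$ can be obtained [3]. Implementations favor sparse dependencies.

The distances between sparse paths of the SC tree are well understood. The coset of a path whose only one is in its last position $i$ has minimum weight equal to the weight of the $i$th row of the transform [4]. Polyanskaya, Davletshin, and Polyanskii [5] computed the weight distribution of this coset. They also showed that a path with two ones, the second in its last position, has minimum weight equal to the weight of the sum of the two rows. An algorithm for the weight distribution of an arbitrary single coset was given in [6].

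Later work used sparse paths as generators. Gelincik et al. [7] extended the method of [5] to certain triples of rows, and so added a few information bits to Reed–Muller codes without losing distance. Zunker et al. [8] designed and implemented codes in which information bits are repeated in frozen positions. Other sparse pre-transformations were proposed in [9]. These works give improvements at practical lengths. To our knowledge, it was not known whether a bounded number of ones per generator can raise the distance above $N^{1/2+o(1)}$.

We answer this question for fixed rate and a fixed number $k$ of ones per generator. Two or three ones leave the exponent at $1/2$. Four ones raise it to exactly $0.78007\ldots$. No fixed $k$ gives exponent $1$, and the gap to $1$ is asymptotic to $(\ln2)(\ln\ln\ln k)/k$ as $k\to\infty$.

The overall plan resembles the distance analysis of turbo-like codes [10], [11]: a first-moment argument gives good codes, and a cancellation argument gives the converse. The main new ingredient is a bound on the input–output weight enumerator of the polar transform. We make no claim about the decoding performance of the resulting codes.

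### A. Outline

Section II fixes the notation. Section III bounds the number of low-weight words according to the number of ones in their paths. Section IV treats $k\le4$, and Section V treats large $k$. Section VI lists open problems.

## II. Notations and Definitions

Vectors are binary rows, and their coordinates are numbered from zero. We write $\mathrm{wt}$ for the Hamming weight and $\mathrm{supp}$ for the support. The support of a linear space is the union of the supports of its words.

Let $N=2^n$, and let $\mathbf g_0,\dots,\mathbf g_{N-1}$ be the rows of
$$G_N=\begin{pmatrix}1&0\\1&1\end{pmatrix}^{\otimes n}.$$
We identify an index $i\in[0,N)$ with the set of positions of the ones in its binary expansion. Then
$$\mathrm{supp}(\mathbf g_i)=\{s:s\subseteq i\},\qquad \mathrm{wt}(\mathbf g_i)=2^{|i|},\qquad G_N^2=I.$$
The *shadow* of a set $P$ of indices is $\partial P=\bigcup_{i\in P}\mathrm{supp}(\mathbf g_i)$. Put
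$$\mathcal R(n,a)=\{i\in[0,2^n):|i|\ge a\}.$$
The rows indexed by $\mathcal R(n,a)$ span a Reed–Muller code of minimum distance $2^a$.

### A. Paths and Codes

A *path* is a prefix of an input vector $\mathbf u$. Its *coset* consists of the words $\mathbf uG_N$ over all inputs with that prefix.

**Example 1.** The formula of [5] stops at two positions. For $N=4$, the path $(1,1,1)$ gives $\mathbf g_0+\mathbf g_1+\mathbf g_2=(1,1,1,0)$. Its coset also contains $(0,0,0,1)$.

A *$k$-position code* is a linear code with a basis of words $\mathbf uG_N$ such that $\mathrm{wt}(\mathbf u)\le k$. We call these vectors $\mathbf u$ the *basis inputs*. Plain polar codes have $k=1$. A code in which every information bit enters at most $k-1$ dynamic frozen bits is a $k$-position code.

Let $d_k(N,R)$ be the largest minimum distance of a $k$-position code of length $N$ and rate at least $R$.

### B. Standard Estimates

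Let $H$ be the binary entropy function. We use
$$\frac{2^{nH(j/n)}}{n+1}\le\binom nj\le2^{nH(j/n)},\qquad |\mathcal R(n,a)|\le2^{nH(a/n)}\quad(a\ge n/2),$$
together with $H(q)\ge4q(1-q)\ge2\min\{q,1-q\}$. In particular,
$$\binom aj\ge\frac{4^{a-j}}{a+1}\qquad(a/2\le j\le a).\tag{1}$$
Unless stated otherwise, asymptotic notation refers to $N\to\infty$ with the other parameters fixed.

## III. Weight Distribution for Paths with Many Positions

In this section we first count low-weight words according to the weights of their inputs. We then bound their total number.

### A. The Input–Output Enumerator

Given a threshold $d$ and a set $\mathcal M\subseteq[0,N)$, define
$$A_{\mathcal M}(y)=\sum_{\substack{\mathrm{supp}(\mathbf u)\subseteq\mathcal M\\ \mathrm{wt}(\mathbf uG_N)\le d}}y^{\mathrm{wt}(\mathbf u)}.$$
Write $n=n_1+n_2$ with $n_1\ge0$ and $n_2\ge2$. Split every index into its $n_1$ high bits and its $n_2$ low bits.

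**Theorem 1.** *Let $\mathcal M=\mathcal R(n_1,a_1)\times\mathcal R(n_2,a_2)$, where the factors have sizes $h_1,h_2\ge1$. Suppose $D:=d/2^{a_1}\ge1$ and $0<y\le1$. Let $0\le j,j'\le a_2$ and $b\le n_2$ be integers with $\binom b{j'}\ge16D$. Then, for an absolute constant $C$,*
$$\ln A_{\mathcal M}(y)\le Cn^2(1+T_1+T_2+T_3+T_4),$$
*where*
$$T_1=\frac D{\binom{a_2}j},\qquad T_2=\frac{yDh_2}{\binom{n_2}j},\qquad T_3=\frac{(h_1-1)D}{\binom{a_2}{j'}},\qquad T_4=(h_1-1)\,y\,|\mathcal R(b,a_2)|.$$
*If $n_1=a_1=0$, then $T_3=T_4=0$, and $b$ and $j'$ are not needed.*

The proof uses three lemmas. The first is a form of the footprint bound [12]. It extends the distance formula for one position to linear spaces.

**Lemma 2.** *If $V$ is a subspace of $\langle\mathbf g_i:i\in F\rangle$, then some $P\subseteq F$ satisfies $|P|=\dim V$ and $|\partial P|\le|\mathrm{supp}(V)|$.*

*Proof of Lemma 2.* Call $\min\mathrm{supp}(\mathbf u)$ the leading index of a nonzero word $\mathbf uG_N$. A space of dimension $\ell$ has exactly $\ell$ leading indices. Let $P$ be the set of leading indices of $V$. Let $U$ be the set of leading indices of all words supported within $\mathrm{supp}(V)$. Then $P\subseteq U\cap F$ and $|U|=|\mathrm{supp}(V)|$.

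Take a word supported within $\mathrm{supp}(V)$ with leading index $i$, and take $\ell\in i$. Set to zero every coordinate $s$ with $\ell\in s$. This linear operation sends $\mathbf g_{i'}$ to $\mathbf g_{i'\setminus\{\ell\}}$. It lowers $i$ by $2^\ell$ and lowers every other index by at most $2^\ell$. The new word therefore has leading index $i\setminus\{\ell\}$. Thus $U$ is closed under taking subsets, and $\partial P\subseteq U$. ∎

The second lemma is the entropy form of the Kruskal–Katona theorem. Its proof is due to Chao and Yu [13]. We write $\mathsf H$ for Shannon entropy in bits.

**Lemma 3.** *Let $\mathcal F$ be a family of more than $\binom br$ sets of size $r$, and let $j\le\min\{b,r\}$. If $Z$ is a uniform $j$-subset of a uniform member of $\mathcal F$, then $\mathsf H(Z)\ge\log_2\binom bj$.*

*Proof of Lemma 3.* The case $j=0$ is trivial. If $r>b$, condition on the member. Otherwise, list a uniform member in uniform order as $X_1,\dots,X_r$, and put $\pi_\ell=2^{\mathsf H(X_\ell\mid X_1,\dots,X_{\ell-1})}$.

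For $\ell<r$, let $X^*$ equal $X_\ell$ with probability $p$ and $X_{\ell+1}$ otherwise. Exchangeability and $X_\ell\ne X_{\ell+1}$ give
$$\log_2\pi_\ell=\mathsf H(X^*\mid X_1,\dots,X_{\ell-1})\ge\mathsf H(X^*\mid X_1,\dots,X_\ell)=H(p)+(1-p)\log_2\pi_{\ell+1}.$$
Taking $p=1/(1+\pi_{\ell+1})$ gives $\pi_\ell\ge\pi_{\ell+1}+1$. Hence $\pi_\ell-(b-\ell+1)$ is nonincreasing in $\ell$.

If this difference is nonnegative at $\ell=j$, then $\prod_{\ell\le j}\pi_\ell\ge j!\binom bj$. If it is negative there, the same inequality follows from $\prod_{\ell\le r}\pi_\ell>r!\binom br$ by dividing out the factors with $\ell>j$. Finally, $\prod_{\ell\le j}\pi_\ell=j!\,2^{\mathsf H(Z)}$. ∎

The third lemma counts sets with a small shadow by the container method [14].

**Lemma 4.** *Let $n\ge2$, $0\le j\le a\le n$, $y>0$, and $\Delta\ge0$. Let $B(y,\Delta)$ be the sum of $y^{|P|}$ over all $P\subseteq\mathcal R(n,a)$ with $|\partial P|\le\Delta$. Then*
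$$\ln B(y,\Delta)\le2\Delta\left(\frac{n+1}{\binom aj}+\frac{y|\mathcal R(n,a)|}{\binom nj}\right).\tag{2}$$
*If $b\le n$ is an integer with $\binom bj\ge4\Delta\ge4$, then also*
$$\ln B(y,\Delta)\le\frac{n(n+1)\Delta}{\binom aj}+y|\mathcal R(b,a)|.\tag{3}$$

*Proof of Lemma 4.* Fix $0<\theta<1$. Say that a family $\mathcal Z$ of $j$-sets *absorbs* $i\in\mathcal R(n,a)$ if fewer than $\theta\binom{|i|}j$ of the $j$-subsets of $i$ lie outside $\mathcal Z$.

Given $P$, start from $\mathcal Z=\emptyset$. While some $i\in P$ is not absorbed, add all its $j$-subsets to $\mathcal Z$. Each step adds at least $\theta\binom aj$ sets, and $\mathcal Z\subseteq\partial P$ throughout. So there are at most $T=\Delta/(\theta\binom aj)$ steps and at most $(N+1)^T$ possible final families. The final family absorbs all of $P$. Therefore
$$\ln B(y,\Delta)\le(n+1)T+yM,$$
where $M$ is the largest number of indices absorbed by a family of size at most $\Delta$.

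For (2), take $\theta=1/2$. A uniform $j$-subset of a uniform $r$-set is uniform among all $j$-sets. By Markov's inequality, at most a fraction $2\Delta/\binom nj$ of the $r$-sets are absorbed, for each $r\ge a$.

For (3), take $\theta=1/n$. Suppose that more than $\binom br$ sets of some size $r\ge a$ are absorbed, and apply Lemma 3 to them. Since $\Pr\{Z\notin\mathcal Z\}<1/n$, we get
$$\log_2\binom bj\le\mathsf H(Z)\le1+\log_2\Delta+n\Pr\{Z\notin\mathcal Z\}<\log_2(4\Delta).$$
This is a contradiction, so $M\le|\mathcal R(b,a)|$. ∎

*Proof of Theorem 1.* Put $Q=G_{2^{n_2}}$, and define $\mu$ by $\mu D=6(n+1)(T_1+T_2)$. Split an input into blocks $\mathbf u^{(c)}$ of length $2^{n_2}$ according to the high bits $c$. Below, $c$ ranges over $\mathcal R(n_1,a_1)$, and $B$ refers to $\mathcal R(n_2,a_2)$.

For each $c$, form $F_c\subseteq\mathcal R(n_2,a_2)$ by keeping every index independently with probability $y$. Let $V_c$ be spanned by the rows of $Q$ indexed by $F_c$. Let $X$ count the inputs in the sum $A_{\mathcal M}(y)$ that satisfy $\mathrm{supp}(\mathbf u^{(c)})\subseteq F_c$ for all $c$. Then $A_{\mathcal M}(y)=\mathbb EX$.

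**Step 1: Expansion.** Define
$$\xi_c=\max_{P\subseteq F_c}\bigl(|P|-\mu|\partial P|\bigr)\ge0.$$
By (2), $\ln B(4y,\Delta)\le\frac43\mu\Delta\le\mu\Delta\ln4$. Hence
$$\mathbb E\,4^{\xi_c}\le\sum_P(4y)^{|P|}4^{-\mu|\partial P|}\le\sum_{\Delta=0}^N4^{-\mu\Delta}B(4y,\Delta)\le N+1.\tag{4}$$

**Step 2: Words in one block.** In this step and the next, the sets $F_c$ are fixed. We claim that
$$|\{\mathbf v\in V_c:\mathrm{wt}(\mathbf v)\le w\}|\le4N\,2^{\xi_c}(2N)^{\mu w}.\tag{5}$$
We use Karger's contraction argument [15], which was applied to codes in [16]. Put $\ell_0=\lceil\xi_c\rceil$ and $r=\lceil\mu w\rceil$, and start from $V_c$. While the current space has dimension $\ell>\ell_0+r$, choose a uniform coordinate of its support and pass to the subspace vanishing there.

By Lemma 2, that support has size at least $(\ell-\ell_0)/\mu$. A fixed word of weight at most $w$ thus survives the step with probability at least $1-r/(\ell-\ell_0)$. The product of these bounds is at least $N^{-r}$. At most $2^{\ell_0+r}$ words survive, which proves (5).

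**Step 3: A common support.** Write $\mathbf uG_N$ as an array with $2^{n_1}$ rows and $2^{n_2}$ columns. Column $s$ is the combination of the rows $c$ of $G_{2^{n_1}}$ with coefficients $(\mathbf u^{(c)}Q)_s$. If any coefficient is nonzero, the column has weight at least $2^{a_1}$. So, for every input counted by $X$, the set
$$E(\mathbf u)=\bigcup_c\mathrm{supp}(\mathbf u^{(c)}Q)$$
has at most $D$ elements.

Put $\Xi=\sum_c2^{\xi_c}$, and define $z\in(0,1)$ by
$$z^D=\frac{(2N)^{-2\mu D}}{8N^2\Xi}.$$
Let $S$ contain each column independently with probability $1-z$. Call $S$ *good* if it meets the support of every word of weight greater than $2D$ in every $V_c$. Since $(2N)^\mu z<1$, inequality (5) gives
$$\Pr\{S\text{ is not good}\}\le4N^2\Xi\bigl((2N)^\mu z\bigr)^{2D}=z^D/2.$$
Thus, for each counted input, $S$ is good and disjoint from $E(\mathbf u)$ with probability at least $z^D/2$.

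If $S$ is good, all words of $V_c$ that vanish on $S$ have weight at most $2D$. The average weight in a binary linear space is half the size of its support. This subspace therefore has support of size at most $4D$. By Lemma 2, its dimension is at most
$$\kappa_c=\max\{|P|:P\subseteq F_c,\ |\partial P|\le4D\}.$$
Double counting now gives
$$X\le2z^{-D}\prod_c2^{\kappa_c}=16N^2(2N)^{2\mu D}\sum_c2^{\xi_c+\kappa_c}\prod_{c'\ne c}2^{\kappa_{c'}}.$$

**Step 4: Averaging.** We have $\kappa_c\le\xi_c+4\mu D$. Every subset of a set attaining $\kappa_c$ also has a shadow of size at most $4D$, so $\mathbb E\,2^{\kappa_c}\le B(y,4D)$. Independence of the sets $F_c$ and (4) yield
$$A_{\mathcal M}(y)\le16N^2(N+1)\,h_1\,(2N)^{2\mu D}\,2^{4\mu D}\,B(y,4D)^{h_1-1}.$$
Take logarithms. If $h_1>1$, apply (3) with $j'$ in place of $j$. ∎

### B. The Total Number of Low-Weight Words

When $y$ is close to one, we use the derivative method of [17], [18]. We include the argument because we need orders near $n/2$.

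**Lemma 5.** *Let $b\le n$ be a nonnegative integer with $4d\le2^b$. Then*
$$\log_2A_{\mathcal R(n,a)}(1)\le(8n+1)\bigl(n^2+|\mathcal R(b,a)|\bigr).$$

*Proof of Lemma 5.* A counted word is a polynomial $f$ on $GF(2)^n$ of degree at most $n-a$. For a tuple $Y=(Y_1,\dots,Y_{n-b})$ of directions, put
$$f_Y(s)=\sum_{J\subseteq\{1,\dots,n-b\}}f\Bigl(s+\sum_{\ell\in J}Y_\ell\Bigr).$$
For uniform $Y$ and any $s$, we have $\Pr\{f_Y(s)\ne f(s)\}\le2^{n-b}d/N\le1/4$. By Hoeffding's inequality and a union bound over $s$, the word $f$ is the pointwise majority of some $8n+1$ functions $f_Y$.

A tuple $Y$ is described by at most $n^2$ bits. If its directions are dependent, then $f_Y=0$. Otherwise, $f_Y$ is a polynomial of degree at most $b-a$ on a quotient space of dimension $b$, and it is described by $|\mathcal R(b,a)|$ bits. ∎

## IV. Minimum Distance for at Most Four Positions

Let $\delta=0.780077\ldots$ be the root of $3H(\delta)=\delta+3/2$ in $(1/2,1)$. Put
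$$\tau_0=\delta-\tfrac12=3H(\delta)-2.$$

**Theorem 6.** *For every fixed $R\in(0,1)$,*
$$d_k(N,R)=N^{1/2+o(1)}\quad\text{for }k=1,2,3,\qquad\text{and}\qquad d_4(N,R)=N^{\delta+o(1)}.$$

### A. Upper Bounds

An *even cover* in a hypergraph is a nonempty set of edges that covers every vertex an even number of times. We use the hypergraph Moore bound of [19] in the form given in [20, Theorem 3.1]. It states that, for an absolute constant $C'$ and any integer $6\le r\le v/C'$, every 3-uniform hypergraph with $v$ vertices and at least $C'v(v/r)^{1/2}\log v$ edges has an even cover of size at most $r\log_2v$.

*Proof of the upper bounds in Theorem 6.* Fix a small $\gamma>0$. Call $i$ *light* if $|i|\le(1/2+\gamma)n$. Only $o(N)$ indices are not light. Since the basis inputs are independent, at least $RN/2$ of them contain a light index.

Put $\alpha=1/2+\gamma$ if $k\le3$, and $\alpha=\delta$ if $k=4$. Call $i$ *heavy* if $|i|>\alpha n$. The number of heavy indices is $v=N^{H(\alpha)+o(1)}=o(N)$.

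**Case 1:** At least $RN/4$ basis inputs have at most two heavy indices. This always holds for $k\le3$. An input without heavy indices gives a word of weight at most $kN^\alpha$. If there is no such input, regard these inputs as edges on the heavy indices, using one extra vertex for inputs with a single heavy index.

This multigraph has more than $2(v+1)$ edges. It contains a subgraph of minimum degree three, and hence a cycle of length $O(n)$. The heavy indices cancel along the cycle, leaving a nonzero codeword of weight $O(nN^\alpha)$.

**Case 2:** We have $k=4$, and at least $RN/4$ basis inputs consist of three heavy indices and one light index. If two heavy triples coincide, they cancel. Otherwise, apply the Moore bound with $r=\lceil N^{\tau_0+\gamma}\rceil$. It requires only $N^{1-\gamma/2+o(1)}$ edges.

In either event, at most $rn$ inputs have a nonzero sum that contains only light indices. The resulting codeword has weight at most
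$$rn\,N^{1/2+\gamma}=N^{\delta+2\gamma+o(1)}.$$
Letting $\gamma\to0$ completes the proof. ∎

### B. A Random Pre-Transformation

Fix $k$ and $R$, and choose $m$ with $2^m-k+1>R2^m$. In the constructions, the code length is $2^mN$. The constant factor does not affect any exponent.

Cut the input into $2^m$ consecutive blocks $\mathbf u^{(c)}$ of length $N$. The last $k-1$ are *check blocks*, and the others are *information blocks*. Choose sets $\mathcal I,\mathcal M_1,\dots,\mathcal M_{k-1}\subseteq[0,N)$ with $|\mathcal I|=(1-o(1))N$.

The positions $\mathcal I$ of each information block carry the message. Every message bit is added to one uniformly chosen position of $\mathcal M_r$ in the $r$th check block, for each $r$. All choices are independent, and all other positions are zero. For large $N$, this is a $k$-position code of rate at least $R$.

Let $\mathbf x^{(c)}$ be the blocks of the codeword $\mathbf x$. Since $G_{2^m}^2=I$, we have $\mathbf u^{(c)}G_N=\sum_{c'\supseteq c}\mathbf x^{(c')}$. Consequently,
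$$\mathrm{wt}(\mathbf u^{(c)}G_N)\le\mathrm{wt}(\mathbf x)\quad\text{for every }c.$$

Let $I_t$ count the messages of weight $t$ whose information blocks all have transforms of weight at most $d$. For a fixed message of weight $t$, let $p_r(t)$ be the probability that the $r$th check block has a transform of weight at most $d$. The check blocks are independent. A code of distance greater than $d$ therefore exists for all large $N$ if
$$\sum_{t\ge1}I_t\prod_{r=1}^{k-1}p_r(t)\longrightarrow0.\tag{6}$$
Write $t=N^\tau$. We have the two bounds
$$I_t\le(\mathrm e2^mN/t)^t=N^{t(1-\tau+o(1))},\qquad I_t\le y^{-t}A_{\mathcal I}(y)^{2^m}.\tag{7}$$
All $o(1)$ terms below are uniform in $t$.

**Lemma 7.** *Let $\mathbf f$ be the sum of $t$ independent uniform unit vectors on $h$ positions. For every $\mathbf u$, every $y>0$, and every integer $1\le t'\le\min\{t,h\}$,*
$$\Pr\{\mathbf f=\mathbf u\}\le\Bigl(\frac t{hy}\Bigr)^t\mathrm e^{hy^2/2}\,y^{\mathrm{wt}(\mathbf u)},\tag{8}$$
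$$\Pr\{\mathbf f=\mathbf u\}\le(\mathrm et'/h)^{t'/2}.\tag{9}$$

*Proof of Lemma 7.* The probability is $t!\,h^{-t}$ times the coefficient of $y^t$ in $(\cosh y)^h(\tanh y)^{\mathrm{wt}(\mathbf u)}$. This series has nonnegative coefficients. Now (8) follows from $t!\le t^t$, $\cosh y\le\mathrm e^{y^2/2}$, and $\tanh y\le y$.

For (9), apply (8) to the first $t'$ vectors with $y=\sqrt{t'/h}$. Adding further independent vectors cannot increase the largest point probability. ∎

### C. Lower Bounds

*Proof of the lower bounds in Theorem 6.* For $k\le3$, take the Reed–Muller code with $a=\lceil n/2-n^{2/3}\rceil$. Its rate tends to one.

Let $k=4$. Fix $0<\gamma<0.001$ and put $d=N^{\delta-3\gamma}$. Choose
$$n_1=\lfloor0.03n\rfloor,\quad n_2=n-n_1,\quad a_\ell=\lceil n_\ell/2-n^{2/3}\rceil\quad(\ell=1,2),$$
and let $\mathcal I=\mathcal R(n_1,a_1)\times\mathcal R(n_2,a_2)$. Then $|\mathcal I|=(1-o(1))N$. Also $\mathcal I\subseteq\mathcal R(n,a)$ with $a=a_1+a_2=n/2-o(n)$.

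All three check blocks use $\mathcal R(n,\lceil\delta n\rceil)$, which has size $h=N^{H(\delta)+o(1)}$. A nonzero check block has a transform of weight greater than $d$. Thus (9) gives $p_r(t)\le(\mathrm et/h)^{t/2}$ for $t\le h$. Note that
$$(t/h)^{3/2}=N^{\tau-1+(\tau-\tau_0)/2+o(1)}.\tag{10}$$
We verify (6) in four cases.

**Case 1:** $\tau\le\tau_0-\gamma$. By (7) and (10), the $t$th term of (6) is at most $N^{-t(\gamma/2-o(1))}$.

In the next two cases, put $y=N^\gamma(t/h)^{3/2}<1$. It suffices to prove $\ln A_{\mathcal I}(y)\le t$. The second bound in (7) then bounds the $t$th term by $(\mathrm e^{2^m+3/2}N^{-\gamma})^t$.

**Case 2:** $\tau_0-\gamma<\tau\le0.70$. Choose $\beta\in[1/4,0.49]$ with
$$\delta-\tfrac12H(2\beta)=\max\{\tau,\tau_0\}.$$
This is possible because the left side increases from $\tau_0$ to more than $0.709$.

Apply Theorem 1 to $\mathcal R(n,a)$, with no high bits and with $j=\lfloor\beta n\rfloor$. Using (10) and $(\tau-\tau_0)/2\le(1-H(2\beta))/4$, we obtain
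$$\log_NT_1\le\tau-2\gamma+o(1),$$
$$\log_NT_2\le\tau-2\gamma+\delta+\tfrac14-\bigl(H(\beta)+\tfrac14H(2\beta)\bigr)+o(1).$$
The function $H(\beta)+\frac14H(2\beta)$ is concave. It exceeds $1.06$ at $1/4$ and exceeds $1.035$ at $0.49$, whereas $\delta+1/4<1.031$. Both terms are therefore at most $tN^{-2\gamma+o(1)}$, as required.

**Case 3:** $0.70<\tau\le0.74$. By (10), $y\le N^{\tau-0.77+\gamma+o(1)}$. Apply Theorem 1 to $\mathcal I$ with
$$j=\lfloor0.47n\rfloor,\qquad b=\lfloor0.766n\rfloor,\qquad j'=\lfloor b/2\rfloor.$$
For large $N$, we have $h_1\le N^{0.03}$, $D\le N^{0.7651}$, and $\binom b{j'}\ge16D$. The estimates of Section II-B give
$$\binom{a_2}j\ge N^{0.096},\quad\frac{h_2}{\binom{n_2}j}\le N^{0.001},\quad\binom{a_2}{j'}\ge N^{0.2},\quad|\mathcal R(b,a_2)|\le N^{0.727}.$$
Up to $o(1)$, this yields the following upper bounds.

| Term | $T_1$ | $T_2$ | $T_3$ | $T_4$ |
|---|---|---|---|---|
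| Bound on $\log_N$ | $0.67$ | $\tau-0.0039+\gamma$ | $0.60$ | $\tau-0.013+\gamma$ |

Every term is at most $tN^{-0.002}$, as required.

**Case 4:** $\tau>0.74$. We have $\delta H(1/(2\delta))<0.735$. Lemma 5 with $b=\lfloor\delta n\rfloor$ thus gives $\sum_tI_t\le\exp(N^{0.735+o(1)})$. Since $H(\delta)>0.76$, inequality (9) with $t'=\lceil N^{0.74}\rceil$ gives $p_1(t)\le\exp(-N^{0.74})$. These terms also contribute $o(1)$.

This proves (6). Letting $\gamma\to0$ completes the proof. ∎

**Remark 1.** The threshold concerns the total density of the pre-transformation as well. Suppose the basis inputs have average weight at most $4-\eta$ for a fixed $\eta>0$. At least a fraction $\eta/4$ of them then have weight at most three. These span a subcode of positive rate, so the distance is still at most $N^{1/2+o(1)}$.

## V. Minimum Distance for Many Positions

Put
$$\varepsilon_k=\frac{(\ln2)\ln\ln\ln k}k.$$

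**Theorem 8.** *For every $\eta\in(0,1)$ there is $k_0$ with the following property. For each fixed $k\ge k_0$, each fixed $R\in(0,1)$, and all sufficiently large $N=2^n$,*
$$N^{1-(1+\eta)\varepsilon_k}\le d_k(N,R)\le N^{1-(1-\eta)\varepsilon_k}.$$

Both proofs reflect one fact. For small $q$, a row whose index has $qn$ zeros helps only against message weights between roughly $N^q$ and $N^{H(q)}$. All message weights must be covered, so we are led to iterate the entropy function.

**Lemma 9.** *Fix $\rho>0$ and $0<q^*\le1/4$ such that $\rho H(q)\ge2q$ for $q\le q^*$. Put $q_{\ell+1}=\rho H(q_\ell)$, and stop before the first term that exceeds $q^*$. With $\lambda_\ell=\log_2(1/q_\ell)$, as $q_0\to0$,*
$$\sum_\ell\frac1{\lambda_\ell}=(\ln2+o(1))\ln\ln\ln(1/q_0).$$

*Proof of Lemma 9.* We have $\lambda_\ell-\lambda_{\ell+1}=\log_2\lambda_\ell+O(1)$, and this difference is at least one. The terms with bounded $\lambda_\ell$ therefore contribute $O(1)$. As $\lambda_\ell\to\infty$,
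$$\int_{\lambda_{\ell+1}}^{\lambda_\ell}\frac{\mathrm d\lambda}{\lambda\log_2\lambda}=\frac{1+o(1)}{\lambda_\ell}.$$
An antiderivative of the integrand is $(\ln2)\ln\ln\lambda$. Summing gives the claim. ∎

### A. Upper Bound

*Proof of the upper bound in Theorem 8.* Put $\varepsilon=(1-\eta/2)\varepsilon_k$. Apply Lemma 9 with $\rho=2$, $q^*=1/16$, and $q_0=2\varepsilon$. The sums $\sum_\ell H(q_\ell)$ and $\sum_\ell\lambda_\ell^{-2}$ are bounded by absolute constants. So, for large $k$,
$$k<\sum_\ell\frac{1-H(q_\ell)}{\varepsilon(\lambda_\ell+1)}.\tag{11}$$

List the indices of each basis input in nondecreasing order of their numbers of zeros. Call the resulting list of numbers its *type*. There are at most $(n+2)^k$ types. Hence $N^{1-o(1)}$ basis inputs share one type $(z_1,z_2,\dots)$.

The sets $M_\ell=\{r:q_\ell n<z_r<2H(q_\ell)n\}$ are disjoint. By (11), some $q=q_\ell$ and $M=M_\ell$ satisfy
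$$|M|\,\varepsilon\log_2(2/q)<1-H(q).\tag{12}$$
There are finitely many pairs $(\ell,|M|)$, so the margin in (12) is bounded below independently of $N$.

For every $r\in M$, independently choose a uniform set $J_r$ of $\lceil\varepsilon n\rceil$ bit positions. Keep an input of the chosen type if its $r$th index is disjoint from $J_r$ for all $r\in M$. Each condition holds with probability at least
$$(q-\varepsilon)^{\lceil\varepsilon n\rceil}\ge(q/2)^{\lceil\varepsilon n\rceil}.$$
By (12), some choice of the sets $J_r$ keeps at least $t=\lfloor N^{H(q)}\rfloor+1$ inputs.

At most $N^{H(q)}$ indices have $qn$ zeros or fewer. Among $t$ kept inputs, some nonempty subset therefore has a sum that vanishes on all these indices. The corresponding codeword is nonzero, and it is a sum of two kinds of rows.

The rows in place $r\in M$ are all supported on the coordinates disjoint from $J_r$. There are at most $N^{1-\varepsilon}$ such coordinates for each $r$. The remaining rows number at most $kt$, and each has weight at most $N^{1-2H(q)}$. The codeword thus has weight at most
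$$kN^{1-\varepsilon}+2kN^{1-H(q)}\le3kN^{1-\varepsilon}.$$
For large $N$, this is below $N^{1-(1-\eta)\varepsilon_k}$. ∎

### B. Lower Bound

*Proof of the lower bound in Theorem 8.* Fix $0<\nu\le1/8$ and a small $\varepsilon>0$. Use the ensemble of Section IV-B with $d=N^{1-\varepsilon}$ and $\mathcal I=[0,N)$. We count the check blocks needed for (6). Their number will not depend on $m$ or $R$.

Say that a check block *gains* $\sigma$ on an interval if $p(t)\le N^{-t(\sigma-o(1))}$ whenever $\tau$ lies in that interval. Suppose the interval has left endpoint $\tau'$. By (7), any $\lfloor(1-\tau')/\sigma\rfloor+1$ such blocks make its contribution to (6) tend to zero.

Consider a block that uses a set $\mathcal M$ of size $h$, and put $y=tN^\sigma/h$. Summing (8) over the inputs in $A_{\mathcal M}(y)$ shows that the block gains $\sigma$ provided
$$tN^{2\sigma}\le h\qquad\text{and}\qquad\ln A_{\mathcal M}(y)\le t.\tag{13}$$
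The first condition also ensures $y\le1$. Put $\tau^*=2^{-30}$.

**Case 1:** $0\le\tau\le H(\varepsilon)/2$. Take $\mathcal M=\mathcal R(n,\lfloor(1-\varepsilon)n\rfloor+1)$. Every nonzero word spanned by these rows has weight greater than $d$. By (9), the block gains $H(\varepsilon)/4$. Thus $O(1/\varepsilon)$ blocks suffice.

**Case 2:** $H(\varepsilon)/2\le\tau\le\tau^*$. Use the sequence of Lemma 9 with $\rho=1/16$, $q^*=2^{-32}$, and $q_0=H(\varepsilon)/8\ge4\varepsilon$. The intervals $[4q_\ell,H(q_\ell)/4]$ cover this range, and there are at most $\log_2(1/\varepsilon)$ of them.

Fix one interval. Write $q=q_\ell$ and $\lambda=\lambda_\ell$, and put
$$\sigma=(1-2\nu)\,\varepsilon\min\{\lambda,\ \nu\log_2(1/\varepsilon)\}.$$
On this interval,
$$\sigma<\nu H(\varepsilon)\le\tau/4,\qquad\sigma<(1-\nu)\varepsilon\lambda,\qquad2q\le\tau/2.\tag{14}$$
Take $\mathcal M=\mathcal R(n_1,a_1)\times\mathcal R(n_2,a_2)$ with
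$$n_1=\lfloor\nu n\rfloor,\qquad a_1=\lceil(1-\varepsilon)n_1\rceil,\qquad a_2=\lceil(1-q)n_2\rceil.$$
Then $h_1=N^{\nu H(\varepsilon)+o(1)}$ and $D=\Theta(2^{(1-\varepsilon)n_2})$. Moreover,
$$\log_Nh\ge(1-\nu)H(q)-o(1)\ge\tfrac72\tau-o(1).$$
The first condition in (13) follows.

Apply Theorem 1 with
$$j=\lfloor n_2/2\rfloor,\qquad b=\lceil\log_2(16(n+1)D)\rceil,\qquad j'=\lfloor b/2\rfloor.$$
Here $b=(1-\varepsilon)n_2+O(\log n)$, so $a_2<b\le n_2$ for large $n$. Also $\binom b{j'}\ge16D$.

By (1), both $\binom{a_2}j$ and $\binom{a_2}{j'}$ are at least $2^{(1-2q)n_2}/(n+1)$. Hence
$$T_1\le N^{2q+o(1)},\qquad T_3\le N^{\nu H(\varepsilon)+2q+o(1)}.$$
Since $D\le2^{n_2}$ and $yh_1h_2=tN^\sigma$,
$$T_2\le(n+1)yh_2=tN^{\sigma-\nu H(\varepsilon)+o(1)}.$$
For $r\ge a_2$, we have $\binom br/\binom{n_2}r\le(1-r/n_2)^{n_2-b}\le q^{n_2-b}$. Therefore
$$T_4\le tN^\sigma q^{n_2-b}=tN^{\sigma-(1-\nu)\varepsilon\lambda+o(1)}.$$
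By (14), each term is smaller than $t$ by a fixed power of $N$. So (13) holds, and the block gains $\sigma$.

Summing $1/\sigma+1$ over the intervals, this case needs at most
$$\frac1{(1-2\nu)\varepsilon}\sum_\ell\frac1{\lambda_\ell}+O\Bigl(\frac1{\nu\varepsilon}\Bigr)$$
blocks.

**Case 3:** $\tau^*\le\tau\le1-\varepsilon/2$. Put $\theta_0=\tau^*$ and $\theta_{\ell+1}=\theta_\ell+\theta_\ell(1-\theta_\ell)/2$. Consider the intervals $[\theta_\ell,\theta_{\ell+1}]$ with $\theta_\ell\le1-\varepsilon/2$. For each, take
$$q=\theta_\ell/2,\qquad\mathcal M=\mathcal R(n,\lceil(1-q)n\rceil),\qquad\sigma=\tau^*\varepsilon/10.$$
From $H(q)\ge4q(1-q)$, we get
$$H(q)-\tau\ge\theta_\ell(1-\theta_\ell)/2\ge\tau^*\varepsilon/4>2\sigma.$$
Theorem 1 with $n_1=0$ and $j=\lfloor n/2\rfloor$, together with (1), gives
$$T_1\le N^{2q-\varepsilon+o(1)}\le tN^{-\varepsilon+o(1)},\qquad T_2\le tN^{\sigma-\varepsilon+o(1)}.$$
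Thus (13) holds. Since $1-\theta_{\ell+1}\le(1-\tau^*/2)(1-\theta_\ell)$, the number of blocks needed is at most
$$\sum_\ell\Bigl(\frac{1-\theta_\ell}\sigma+1\Bigr)=O(1/\varepsilon).$$

**Case 4:** $\tau\ge1-\varepsilon/2$. Use one block with $\mathcal M=[0,N)$. There are at most $(N+1)^d$ words of weight at most $d$, so $\sum_tI_t\le(N+1)^{2^md}$. Inequality (9) with $t'=\lceil N^{1-\varepsilon/2}\rceil$ gives
$$p(t)\le(N+1)^d\exp(-N^{1-\varepsilon/2}).$$
Since $d=N^{1-\varepsilon}$, this range contributes $o(1)$ to (6).

By Lemma 9, the four cases together use at most
$$\frac{(\ln2+o(1))\ln\ln\ln(1/\varepsilon)}{(1-2\nu)\varepsilon}$$
check blocks, where now $o(1)$ refers to $\varepsilon\to0$.

Choose $\nu$ with $(1-2\nu)(1+\eta/2)>1$, and put $\varepsilon=(1+\eta/2)\varepsilon_k$. For large $k$, the count is at most $k-1$. Any remaining check blocks may be chosen arbitrarily. We obtain a $k$-position code of length $2^mN$, rate at least $R$, and distance greater than $N^{1-\varepsilon}$. For large $N$, this exceeds $(2^mN)^{1-(1+\eta)\varepsilon_k}$. ∎

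## VI. Conclusion

We determined the distance exponent of fixed-rate codes generated by paths with at most four nonzero positions. The two-position paths analyzed in [5] cannot improve on the exponent $1/2$, and four positions are the fewest that can. We also found the leading term of the gap to exponent $1$ for large fixed $k$.

Several questions remain. We do not know the exact exponent for any fixed $k\ge5$, or how quickly $k$ must grow with $N$ to give linear distance. Our codes for $k\ge4$ are not explicit. Their dynamic frozen bits all lie in the last blocks, where a list decoder can use them only late. It would be useful to know which distances remain attainable when the code must also perform well under SC list decoding with a small list.
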